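# Sharp spectral bounds for the chromatic number of hypergraphs via symmetric $M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be the largest $H$-eigenvalue of the adjacency tensor of an $m$-uniform hypergraph with chromatic number $\chi$. The known extension of Wilf's theorem gives $\chi\le\lambda+1$. We prove that $\chi\le C\mu$, where $\mu=\lambda^{1/(m-1)}$ and $C$ is an absolute constant. This is optimal up to the value of $C$ for every $m$, and $C$ can be replaced by $1+o(1)$ when $m$ and $\mu$ both grow. We also find the second-order term: when $m$ is large in terms of $\mu$, the largest possible chromatic number is $\mu+(\frac12+o(1))\ln\mu$. No such logarithm appears in the corresponding bound by the maximum degree. The proofs turn a diagonal dominance certificate of a symmetric $M$-tensor into weights for the Lovász local lemma. The same idea shows that the least spectral radius of an unsatisfiable $m$-CNF formula is $2^{m/2}$, up to a factor $O(m)$.

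## 1 Introduction

A real tensor of order $m$ and dimension $n$ is an array $\mathcal A=(a_{i_1\dots i_m})$ with indices in $[n]=\{1,\dots,n\}$. It is *symmetric* if permuting the indices does not change its entries. A real number $\lambda$ is an *$H$-eigenvalue* of $\mathcal A$ (Qi, 2005) if some nonzero $x\in\mathbb R^n$ satisfies
$$\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in[n].$$
Write $\mathcal I$ for the identity tensor. For a symmetric nonnegative $\mathcal A$, the tensor $s\mathcal I-\mathcal A$ is an *$M$-tensor* when $s$ is at least the largest $H$-eigenvalue of $\mathcal A$.

Let $\mathcal H$ be an $m$-uniform hypergraph on $[n]$ with at least one edge. Its *adjacency tensor* $\mathcal A_{\mathcal H}$ has entry $1/(m-1)!$ where the indices form an edge, and $0$ elsewhere. We denote the largest $H$-eigenvalue of $\mathcal A_{\mathcal H}$, which is its spectral radius, by $\lambda(\mathcal H)$, and put
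$$\mu(\mathcal H)=\lambda(\mathcal H)^{1/(m-1)}.$$
The *chromatic number* $\chi(\mathcal H)$ is the least number of colors in a vertex coloring with no monochromatic edge.

Shi and Zuluaga (2020) described the symmetric $M$-tensors by power cone constraints. As an application they computed $\lambda(\mathcal H)$ and inserted it in the inequality
$$\chi(\mathcal H)\le\lambda(\mathcal H)+1,\tag{1}$$
which is due to Wilf (1967) for graphs and to Cooper and Dutle (2012, Thm. 3.10) in general. This raises the question of how much $\lambda(\mathcal H)$ really says about $\chi(\mathcal H)$. The following is known.

- Nikiforov (2014, Sec. 7.2) observed that for $m\ge3$ the two sides of (1) typically have different orders of magnitude, and proposed a bound of another kind. We know of no earlier bound in terms of $m$ and $\lambda(\mathcal H)$ that is sublinear in $\lambda(\mathcal H)$.
- The proof of (1) uses only that the degeneracy is at most $\lambda(\mathcal H)$. This information cannot give more, because there are $k$-degenerate $m$-uniform hypergraphs with chromatic number $k+1$ (see Wood, 2013).
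- The local lemma gives $\chi=O(\Delta^{1/(m-1)})$, where $\Delta$ is the maximum degree (Erdős and Lovász, 1975). Here $\Delta\ge\lambda(\mathcal H)$, and $\Delta$ can be as large as $\lambda(\mathcal H)^m$. Cooper and Dutle note that (1) may therefore be the better bound.
- Every subhypergraph has average degree at most $\lambda(\mathcal H)$. Repeatedly removing the independent sets of Spencer (1972) gives $O(\mu\log n)$ colors, a bound that depends on $n$.

In this work we answer the question. For an absolute constant $C$ and all $m\ge 2$,
$$\chi(\mathcal H)\le C\,\lambda(\mathcal H)^{1/(m-1)},\tag{2}$$
and $C$ can be replaced by $1+o(1)$ when $m,\mu\to\infty$ (Theorem 2 and Corollary 1). Up to the constant, (2) is optimal and contains both (1) and the Erdős–Lovász bound.

The eigenvalue is nevertheless not a perfect substitute for the degree, and we determine the difference. Let $\Lambda(m,q)$ be the infimum of $\lambda(\mathcal H)$ over the $m$-uniform hypergraphs that are not $q$-colorable. Theorem 3 shows that, letting first $m\to\infty$ and then $q\to\infty$,
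$$\Lambda(m,q)^{1/(m-1)}=q-\left(\tfrac12+o(1)\right)\ln q.\tag{3}$$
With the maximum degree in place of $\lambda$, the limit in $m$ is exactly $q$ (Erdős and Lovász, 1975; Kostochka and Rödl, 2010).

For satisfiability the difference is much larger. The degree threshold has order $2^m/m$ (Kratochvíl et al., 1993; Gebauer et al., 2016), while the spectral threshold is $2^{m/2}$ up to a factor $O(m)$ (Theorem 1).

Our starting point is to use a feasible point of the Shi–Zuluaga program, and not only its optimal value. For hypergraphs these points are, after normalization, the weighted incidence matrices of Lu and Man (2016). We combine them with several known ideas:

- greedy coloring in random order (Pluhár, 2009; Cherkashin and Kozik, 2015);
- fresh colors for leftover vertices (Alon, 1985; Akolzin and Shabanov, 2016);
- the local lemma applied to tree-shaped obstructions (Kozik and Shabanov, 2016).

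The new steps are to bias the random order by the scaling vector, and to truncate the bad events according to that vector.

Section 2 collects notation and basic results. Section 3 derives two local lemmas from diagonal dominance. Section 4 proves (2), Section 5 proves (3), and Section 6 contains final remarks.

## 2 Preliminaries

Throughout, $d=m-1$. Edges are denoted by $f$, and $e$ is the base of the natural logarithm. Repeated edges are allowed in Lemma 1 and Theorem 1, where they are counted with multiplicity in $\mathcal A_{\mathcal H}$.

**Definition 1.** For a positive vector $x\in\mathbb R^n$, an edge $f$ and $v\in f$, let
$$b^f_v=\prod_{u\in f\setminus\{v\}}\frac{x_u}{x_v}.$$
We call $x$ a *$\lambda$-scaling* if $\sum_{f\ni v}b_v^f\le\lambda$ for every vertex $v$. The *height* of $v$ is $z_v=\ln x_v$.

Thus $x$ is a $\lambda$-scaling when $\operatorname{diag}(x)$ scales $\lambda\mathcal I-\mathcal A_{\mathcal H}$ to a diagonally dominant tensor. Note that
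$$\prod_{v\in f}b_v^f=1,\qquad b_u^fx_u^m=b_v^fx_v^m\quad(u,v\in f).\tag{4}$$
By the first identity, the numbers $b_v^f$ then satisfy the power cone system of Shi and Zuluaga (2020, Cor. 2).

**Lemma 1.** *A $\lambda$-scaling exists if and only if $\lambda\ge\lambda(\mathcal H)$.*

*Proof.* Each connected component has a positive eigenvector for its spectral radius (Cooper and Dutle, 2012, Thm. 3.7; Friedland et al., 2013). Together these vectors form a $\lambda(\mathcal H)$-scaling.

Conversely, $\lambda(\mathcal H)$ is the maximum of $m\sum_f\prod_{v\in f}y_v$ over $y\ge0$ with $\sum_v y_v^m=1$ (Qi, 2013, Thm. 2). By (4) and the AM–GM inequality, $m\prod_{v\in f}y_v\le\sum_{v\in f}b_v^fy_v^m$. Summing over $f$ gives $\lambda(\mathcal H)\le\lambda$. ∎

In particular $\lambda(\mathcal H)\ge1$, since every edge has a vertex with $b_v^f\ge1$.

**Example 1.** Take $\Delta$ edges that pairwise meet exactly in a vertex $v$. Setting $x_v=\Delta^{1/m}$ and all other entries equal to $1$ gives a positive eigenvector. Hence $\lambda(\mathcal H)=\Delta^{1/m}$.

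We use the local lemma in the following form. Let $X_v$, $v\in[n]$, be independent random variables with finite ranges. Consider a finite family of events $B$, each determined by the variables in a specified nonempty set $S(B)$, its *support*.

**Lemma 2** (Bissacot et al., 2011; Pegden, 2014). *Suppose that for some $\varepsilon>0$,*
$$\sum_{B:\,v\in S(B)}\Pr(B)(1+\varepsilon)^{|S(B)|}\le\varepsilon\qquad\text{for all }v.$$
*Then some outcome avoids all the events. The algorithm of Moser and Tardos (2010), which repeatedly resamples the support of an occurring event, finds one after at most $\varepsilon n$ resamplings in expectation.*

*Proof.* Pegden's theorem gives the conclusion, with $\sum_B\omega_B$ expected resamplings, if there are $\omega_B>0$ such that
$$\Pr(B)\sum_I\prod_{B'\in I}\omega_{B'}\le\omega_B.$$
Here $I$ ranges over the sets of events whose supports are pairwise disjoint and all meet $S(B)$. Discard the null events and take $\omega_B=\Pr(B)(1+\varepsilon)^{|S(B)|}$. The sum over $I$ is at most
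$$\prod_{v\in S(B)}\Big(1+\sum_{B':\,v\in S(B')}\omega_{B'}\Big)\le(1+\varepsilon)^{|S(B)|},$$
and $\sum_B\omega_B\le\varepsilon n$. ∎

## 3 Local lemmas from diagonal dominance

A vertex of great height may lie in too many edges for Lemma 2 to apply. The remedy is to leave such vertices out of the supports. We first show this in its simplest setting.

An *$(m,q)$-formula* has variables with values in $[q]$, and clauses that each forbid one assignment to $m$ distinct variables. For $q=2$ this is an $m$-CNF formula. Its hypergraph has one edge for each clause.

**Theorem 1.** *Let $m,q\ge2$. An $(m,q)$-formula is satisfiable if its hypergraph satisfies*
$$\lambda(\mathcal H)\le\frac{2\,q^{(m+1)/2}}{e(m+1)}.$$
*There is an unsatisfiable $(m,q)$-formula with $\lambda(\mathcal H)\le q^{(m+1)/2}$.*

*Proof.* Take a $\lambda$-scaling with $\lambda=\lambda(\mathcal H)$. Put $\varepsilon=2/d$ and $\tau=q/(1+\varepsilon)$. Since $(1+\varepsilon)^{d/2}\le e$, the hypothesis gives $\lambda\le\varepsilon\tau^{(m+1)/2}$.

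Order the weights on an edge $f$ as $b_1\ge\dots\ge b_m$. Some $j$ satisfies $b_j\ge\lambda\tau^{-j}/\varepsilon$, since otherwise
$$1=b_1\cdots b_m<(\lambda/\varepsilon)^m\tau^{-m(m+1)/2}\le1.$$
Let $S_f$ consist of the $j$ vertices of $f$ with the largest weights. For a uniformly random assignment, let $B_f$ be the event that the variables in $S_f$ take the values of the forbidden assignment. Then
$$\Pr(B_f)(1+\varepsilon)^{|S_f|}=\tau^{-j}\le\varepsilon b_v^f/\lambda\qquad(v\in S_f).$$
Lemma 2 applies, and an assignment that avoids every $B_f$ satisfies the formula.

For the second claim, place a variable at each internal node of the complete $q$-ary tree of depth $m$. For each leaf, forbid the assignment that leads to it from the root. This formula is unsatisfiable. Put $x_v=q^{-i/m}$ at depth $i$. A variable at depth $i$ lies in $q^{m-i}$ edges, each with $b_v^f=q^{i-(m-1)/2}$. Hence $x$ is a $q^{(m+1)/2}$-scaling. ∎

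### 3.1 Events supported on trees

Applied to coloring, with $q$ clauses per edge, Theorem 1 gives $\chi=O(\mu^2)$. To reach $O(\mu)$ we need events that involve many edges, so that the cost of truncation is shared among them.

A *tree* is a nonempty set $T$ of edges whose vertex–edge incidence graph is a tree. Its vertex set $V(T)$ has $d|T|+1$ elements. Given a root $o\in V(T)$, each $f\in T$ has a unique vertex $v(f)$ nearest to $o$, called its *parent*. The other $d$ vertices of $f$ are its *children*. Every vertex other than $o$ is a child of exactly one edge. Put
$$b(T,o)=\prod_{f\in T}b^f_{v(f)}.$$
Moving the root across one edge and using (4) shows that $b(T,o)x_o^m$ does not depend on $o$.

An event *attached to* $(T,o)$ is an event $B$ with $o\in S(B)\subseteq V(T)$. Its height is
$$h(B)=\max_{u\in S(B)}(z_u-z_o).$$

**Lemma 3.** *Let $m\ge3$ and let $x$ be a $\lambda$-scaling. Suppose that finitely many events are attached to each rooted tree $(T,o)$, and that they satisfy*
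$$\sum_B\Pr(B)e^{mh(B)}\le b(T,o)\,(m^5\lambda)^{-|T|}.\tag{5}$$
*Then the family of all these events satisfies the hypothesis of Lemma 2 with $\varepsilon=1/m$.*

*Proof.* Let $F_j(v)=1+\sum_T b(T,v)(m^2\lambda)^{-|T|}$, where $T$ ranges over the trees rooted at $v$ of depth at most $j$. We claim that $F_j\le e^{1/m}$. We have $F_0=1$, and by induction
$$F_{j+1}(v)\le\prod_{f\ni v}\Big(1+\frac{b_v^f}{m^2\lambda}\prod_{u\in f\setminus\{v\}}F_j(u)\Big)\le e^{e/m^2}\le e^{1/m}.$$
Consequently, for every vertex $u$,
$$\sum_{T:\,u\in V(T)}b(T,u)(m^2\lambda)^{-|T|}\le1.\tag{6}$$

If $u\in S(B)$, then $e^{mh(B)}\ge(x_u/x_o)^m$. So by (5), the events attached to $(T,o)$ whose support contains $u$ have total probability at most $b(T,u)(m^5\lambda)^{-N}$, where $N=|T|$. There are $dN+1\le m^N$ choices of $o$, and $(1+1/m)^{|S(B)|}\le e^N\le m^N$. The sum in Lemma 2 at $u$ is therefore at most
$$\sum_{T:\,u\in V(T)}b(T,u)(m^3\lambda)^{-|T|},$$
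which is at most $1/m$ by (6). ∎

## 4 Chromatic number and the largest $H$-eigenvalue

Fix $m\ge3$ and a $\lambda$-scaling $x$. Choose positive integers $L$ and $J$, and disjoint palettes $C_1,\dots,C_{L+1}$ of sizes $q_1,\dots,q_{L+1}$. Write $g=q_{L+1}$ and $\Theta=\{1/J,2/J,\dots,1\}$.

The variable $X_v$ consists of independent, uniformly random pairs $(c_v^i,t_v^i)\in C_i\times\Theta$ for $i\in[L]$. We color in stages.

- *Stage $i\le L$.* Visit the uncolored vertices in increasing order of $t_v^i/x_v$. Give $v$ the color $c_v^i$, unless this completes a monochromatic edge. In that case $v$ is *rejected* and stays uncolored.
- *Stage $L+1$.* Visit the remaining vertices in decreasing order of $x_v$. Give $v$ the first color of $C_{L+1}$ that completes no monochromatic edge. If there is none, the procedure stops and *fails at $v$*.

Ties are broken by index. If the procedure does not fail, the coloring is proper.

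We say that $f$ *blocks* $v\in f$ in stage $i$ if $v$ is denied a color $c\in C_i$ because all of $f\setminus\{v\}$ already has color $c$. In that case every vertex of $f$ was rejected in stages $1,\dots,i-1$, and every $u\in f\setminus\{v\}$ satisfies
$$c_u^i=c\ \text{ and }\ t_u^i\le t_v^i\,x_u/x_v\quad\text{if }i\le L,\qquad\quad x_u\ge x_v\quad\text{if }i=L+1.\tag{7}$$

The analysis has further parameters $\eta\in(0,1]$ and $A,y\ge0$. It also uses a nonempty family $\mathscr R$ of subsets of $C_1\times\Theta$, called *regions*, each of probability at most $e^{-y}$.

**Definition 2.** An outcome is *regular* if, whenever an edge $f$ blocks a vertex $v$, some region contains the pairs $(c_u^1,t_u^1)$ of all $u\in f$ with $z_u\le z_v+A+y$.

Regions matter only in Section 5. For Theorem 2 we take $y=0$ and $\mathscr R=\{C_1\times\Theta\}$, so that every outcome is regular.

**Definition 3.** A *profile* consists of nonempty sets $\Gamma_i\subseteq C_i$ for $i\in[L]$, together with a number $\theta_c\in\Theta$ for each color $c$ in these sets. Given a profile, put $\Gamma_{L+1}=C_{L+1}$ and
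$$w_i=\sum_{c\in\Gamma_i}\Big(1-\theta_c+\frac1J\Big),\qquad a_i=\max\Big\{\eta,\frac{w_i}{q_i}\Big\}\qquad(i\le L),$$
$$p_c=\frac{\theta_c\,a_1\cdots a_{i-1}}{q_i}\quad(c\in\Gamma_i,\ i\le L),\qquad p_c=a_1\cdots a_L\quad(c\in\Gamma_{L+1}).$$

The next result reduces the coloring problem to an inequality about profiles, in which the hypergraph no longer appears.

**Proposition 1.** *Let $Z=(L+1)A$, $\sigma=e^{-A-y}$ and $K=2m^5\lambda|\mathscr R|/\eta$. Suppose that every profile satisfies*
$$e^{m(Z+y/2)}\prod_{i=1}^{L+1}\prod_{c\in\Gamma_i}\Big(2^iK\max\{p_c,\sigma\}^d\Big)\le1.\tag{8}$$
*Then events can be attached to the rooted trees so that (5) holds with its right side halved, and every regular outcome on which the procedure fails lies in one of the events.*

*Proof.* Take a regular outcome on which the procedure fails at $o$.

*Step 1: a tree.* Call a child $u$ of an edge $f$

- *low* if $z_u-z_{v(f)}\le A$,
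- *middle* if $A<z_u-z_{v(f)}\le A+y$,
- *high* otherwise.

Begin with $g$ edges that block $o$ in stage $L+1$, one for each color of $C_{L+1}$. These are the edges of stage $L+1$, and their parent is $o$.

For $i=L,L-1,\dots,1$, let $U_i$ consist of $o$ and the low children of the edges of stages greater than $i$. All vertices of $U_i$ were rejected in stage $i$. Put $\Gamma_i=\{c_u^i:u\in U_i\}$. For each $c\in\Gamma_i$, choose $v\in U_i$ with $c_v^i=c$ and $t_v^i$ minimal, and set $\theta_c=t_v^i$. Add an edge that blocks $v$ in stage $i$. It has stage $i$, parent $v$ and *label* $(c,\theta_c)$.

Children of different edges received different colors, and $o$ received none. So each added edge meets the previous ones only in its parent. We obtain a tree $T$ rooted at $o$, and a profile whose colors index the edges of $T$. Write $i(f)$ for the stage of $f$, and $p_f$ for the corresponding $p_c$. By regularity, choose for each $f$ a region $R_f$ that contains the first-stage pairs of its middle children.

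By downward induction, every vertex of $U_i$ has height at most $z_o+(L+1-i)A$. Hence
$$z_{v(f)}+A\le z_o+Z\qquad\text{for all }f\in T.\tag{9}$$

*Step 2: constraints.* By (7) and the minimality of the $\theta_c$, the outcome satisfies the following constraints.

(a) If $u\in U_i$ is the parent of an edge of stage $i\le L$, then $(c_u^i,t_u^i)$ is the label of that edge. There is at most one such edge. Every other $u\in U_i$ has $c_u^i\in\Gamma_i$ and $t_u^i\ge\theta_{c_u^i}$.

(b) A low child $u$ of an edge $f$ of stage $i\le L$ and label $(c,\theta)$ has $c_u^i=c$ and $t_u^i\le\theta x_u/x_{v(f)}$.

(c) A middle child $u$ of $f$ has $(c_u^1,t_u^1)\in R_f$.

These constraints are determined by $(T,o)$ and the stages, labels and regions of its edges. Each concerns a single variable $X_u$. Regard them now as fixed, and let $P_u$ be the probability that a random $X_u$ satisfies its constraints.

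The two cases of (a) have probabilities $1/(Jq_i)\le a_i/(\eta Jq_i)$ and $w_i/q_i\le a_i$. Constraint (b) has probability at most $\theta x_u/(q_ix_{v(f)})$. A low child $u$ of $f$ belongs to $U_i$ exactly when $i<i(f)$, so
$$P_u\le p_f\,\frac{x_u}{x_{v(f)}}\prod_{f':\,v(f')=u}\frac1{\eta Jq_{i(f')}}.\tag{10}$$
For $i(f)=L+1$ this uses $x_u\ge x_o$. Similarly, $P_o$ is at most the product of $1/(\eta Jq_{i(f')})$ over the edges $f'$ of stage at most $L$ with parent $o$. A middle child has $P_u\le e^{-y}$. A high child has no constraint, and
$$P_u=1\le\sigma x_u/x_{v(f)}.\tag{11}$$

*Step 3: truncation.* For $\zeta\in[0,y]$, keep only the vertices of $T$ of height at most $z_o+Z+\zeta$. By (9), the root and all low children are kept. Let $N$ be the number of middle children, and let $N(\zeta)$ be the number of them that are dropped. Again by (9),
$$\int_0^yN(\zeta)\,d\zeta\le W:=\sum_{u\text{ middle}}(z_u-z_{v(f)}-A),$$
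where $f$ denotes the edge of which $u$ is a child. Averaging over $[0,y]$ gives a $\zeta$ with
$$m\zeta+yN(\zeta)\le my/2+W.$$
If $y=0$, there are no middle children and we take $\zeta=0$. Fix such a $\zeta$ for each $(T,o)$. Then
$$e^{m\zeta}e^{-y(N-N(\zeta))}\le e^{my/2}\prod_{u\text{ middle}}\sigma\frac{x_u}{x_{v(f)}}.\tag{12}$$

Let $B$ be the event that all kept vertices satisfy their constraints, with the kept vertices as its support. It contains the given outcome, and $h(B)\le Z+\zeta$. The product of $x_u/x_{v(f)}$ over all children equals $b(T,o)$. Hence (10)–(12) give
$$\Pr(B)e^{mh(B)}\le b(T,o)\,e^{m(Z+y/2)}\prod_{f\in T}\max\{p_f,\sigma\}^d\prod_{f:\,i(f)\le L}\frac1{\eta Jq_{i(f)}}.$$
By (8), this is at most
$$b(T,o)\prod_{f\in T}\frac1{2^{i(f)}K}\prod_{f:\,i(f)\le L}\frac1{\eta Jq_{i(f)}}.$$

*Step 4: summation.* Attach to $(T,o)$ all the events that arise in this way. Such an event is specified by giving each edge a stage $i$, a region and, if $i\le L$, one of $Jq_i$ labels. The left side of (5) is therefore at most
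$$b(T,o)\Big(\frac{|\mathscr R|}{\eta K}\sum_{i\ge1}2^{-i}\Big)^{|T|}=b(T,o)\,(2m^5\lambda)^{-|T|}.\qquad∎$$

We now take palettes whose sizes decrease geometrically.

**Theorem 2.** *For every integer $r\ge2$ there is a constant $C(r)$ such that, for all $m\ge3$, all $m$-uniform $\mathcal H$ and all $\lambda\ge\lambda(\mathcal H)$,*
$$\chi(\mathcal H)\le\max\Big\{e^{4/(r-1)}\big(16\,r\,m^5\lambda\big)^{1/(m-1)},\ C(r)\Big\}.$$
*Given a $\lambda$-scaling, such a coloring can be found with at most $1+n/m$ runs of the staged procedure in expectation.*

*Proof.* Take $y=0$, $\mathscr R=\{C_1\times\Theta\}$, $J=r$ and $\eta=1/(4r)$, so that $K=8rm^5\lambda$. Put
$$\nu=(2K)^{1/d},\qquad Q=\max\{e^{2/(r-1)}\nu,\ Q_0\},$$
where $Q_0$ is a large constant depending only on $r$. Let $L$ be the largest integer with $r^L\le Q/\ln^2Q$, and set
$$g=\lceil Q/r^L\rceil,\qquad q_i=g\,r^{L+1-i},\qquad A=\ln q_1+L+1.$$
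Then $\ln^2Q\le g\le r\ln^2Q+1$ and $Q\le q_1\le(1+1/r)Q$. The total number of colors is at most
$$\frac r{r-1}\,q_1\le\frac{r+1}{r-1}\,Q\le e^{2/(r-1)}Q,$$
which is the claimed bound. By Proposition 1 and Lemmas 2 and 3, it suffices to verify (8).

Fix a profile, and define
$$\kappa_i=\frac{2^{i-1}\nu\,a_1\cdots a_{i-1}}{q_i},\qquad\xi_i=\frac{w_i}{q_{i+1}}.$$
Then $\ln\kappa_1\le-2/(r-1)$, and
$$\kappa_{i+1}/\kappa_i=2ra_i=\max\{\tfrac12,2\xi_i\}\le e^{\xi_i-1/4}.$$
Therefore
$$\ln\kappa_i\le s_i:=\ln\kappa_1+\sum_{j<i}\xi_j-\frac{i-1}4.$$
Since $\ln2+\frac14<1$, the choice of $A$ gives $\ln(2^{i-1}\nu\sigma)\le s_i-1$ for all $i\le L+1$. Using $\ln\theta\le\theta-1$, we obtain for $c\in\Gamma_i$
$$\ln\big(2^{i-1}\nu\max\{p_c,\sigma\}\big)\le\begin{cases}s_i+\theta_c-1,&i\le L,\\ s_{L+1}+\ln g,&i=L+1.\end{cases}$$

Sum these inequalities over all $i$ and $c$. The coefficient of $\xi_j$ is $\sum_{i>j}|\Gamma_i|\le\frac r{r-1}q_{j+1}$. The sum is thus at most
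$$\sum_{i\le L}\sum_{c\in\Gamma_i}\Big[\ln\kappa_1+\theta_c-1+\frac r{r-1}\Big(1-\theta_c+\frac1r\Big)\Big]-g\Big(\frac L4-\ln g\Big).$$
Each bracket equals $\ln\kappa_1+(2-\theta_c)/(r-1)$, which is negative. Since $2^iK\le(2^{i-1}\nu)^d$ and $m/d\le\frac32$, condition (8) follows from
$$g\,(L/4-\ln g)\ge\tfrac32(L+1)A.$$
This inequality does not involve $m$. For fixed $r$ we have $L=\Theta(\ln Q)$, $A=O(\ln Q)$, $\ln g=O(\ln\ln Q)$ and $g\ge\ln^2Q$. So it holds when $Q_0$ is large enough.

To find the coloring, run the procedure. If it fails, construct the event in the proof of Proposition 1, resample its support, and repeat. Lemma 2 bounds the expected number of resamplings by $n/m$. ∎

**Corollary 1.** *There is an absolute constant $C$ such that $\chi(\mathcal H)\le C\mu(\mathcal H)$ for all $m\ge2$ and all $m$-uniform $\mathcal H$. For every $\delta>0$, we have $\chi(\mathcal H)\le(1+\delta)\mu(\mathcal H)$ whenever $m$ and $\mu(\mathcal H)$ both exceed a constant depending only on $\delta$.*

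*Proof.* Recall that $\mu\ge1$. For $m=2$, use (1). For $m\ge3$, take $r=2$ and note that $(32m^5)^{1/d}$ is bounded. For the second claim, choose $r$ with $e^{4/(r-1)}<1+\delta$ and note that $(16rm^5)^{1/d}\to1$. ∎

The complete $m$-uniform hypergraph on $dq+1$ vertices has $\chi=q+1$ and $\lambda=\binom{dq}d\le(eq)^d$. So the first claim is optimal up to the constant for every $m$. The next section shows that the factor $1+\delta$ in the second claim cannot be replaced by $1$.

## 5 The second-order term

In this section $q$ is a sufficiently large integer and $\ell=\ln q$. We first color with about $\frac12\ell$ additional colors, and then show that they are needed.

**Proposition 2.** *If $m$ is sufficiently large in terms of $q$ and $\mu(\mathcal H)\le q-1$, then*
$$\chi(\mathcal H)\le q+\tfrac12\ell+O\big((\ell\ln\ell)^{2/3}\big),$$
*with an absolute implied constant.*

*Proof.* Take a $\lambda$-scaling with $\lambda=(q-1)^d$, and set
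$$J=q^2,\quad\eta=q^{-3},\quad e^{-y}=\frac{11\ell}q,\quad L=\lceil(\ell\ln\ell)^{1/3}\rceil,\quad A=L+\ln(11\ell).$$
Then $q\sigma=e^{-L}$ and $0<A,y\le\ell$. Let $g$ be the least integer with
$$g(L-\ln\ell)\ge\ell/2+Z+2.\tag{13}$$
Since $Z=O(L^2)$, we have $g\le\ell$ and $Lg=\ell/2+O((\ell\ln\ell)^{2/3})$. We use $q_1=q$ and $q_2=\dots=q_{L+1}=g$, which makes $q+Lg$ colors in all.

The regions are the sets $\{(c,t):c\in\Gamma,\ t\ge\theta_c\}$, where $\Gamma\subseteq C_1$, $\theta_c\in\Theta$ and
$$\sum_{c\in\Gamma}(1-\theta_c)\le10\ell.$$
Each has probability at most $(10\ell+q/J)/q\le e^{-y}$. Their number depends only on $q$.

*Step 1: condition (8).* Fix a profile. Since $w_i\ge1/J$, we have $a_i=w_i/q_i\le|\Gamma_i|/q_i\le1$. Define
$$D_i=q\,a_1\cdots a_{i-1},\qquad\Phi_i=\sum_{c\in\Gamma_i}\ln\max\{qp_c,e^{-L}\},\qquad\Phi=\sum_{i=1}^{L+1}\Phi_i.$$
The sequence $D_i$ is nonincreasing and $D_1=q$. We claim that
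$$\Phi\le-gL+g\ln g+1.\tag{14}$$

For $t\ge0$ we have $\ln\max\{t,e^{-L}\}\le t-1$. Also $\sum_{c\in\Gamma_i}\theta_c=|\Gamma_i|(1+1/J)-w_i$. Hence for $i\le L$,
$$\Phi_i\le|\Gamma_i|\Big(\frac{D_i}{q_i}-1\Big)-D_{i+1}+\frac1q.$$
As $a_iq_i\le|\Gamma_i|\le q_i$, it follows that
$$\Phi_i-\frac1q\le\begin{cases}D_i-D_{i+1}-q_i,&D_i\ge q_i,\\-a_iq_i,&D_i<q_i.\end{cases}$$
Let $j$ be the least index in $\{2,\dots,L\}$ with $D_j<g$, and let $j=L+1$ if there is none. Summing gives
$$\sum_{i\le L}\Phi_i\le1-D_j-(j-2)g-g\sum_{i=j}^La_i.$$
If $D_{L+1}\le e^{-L}$, then $\Phi_{L+1}=-gL$ and (14) follows. Otherwise
$$\Phi_{L+1}=g\ln D_{L+1}\le g\ln D_j+g\sum_{i=j}^L(a_i-1),$$
and so $\Phi\le1+g\ln D_j-D_j-(L-1)g$. Since $g\ln D-D\le g\ln g-g$ for all $D>0$, this also gives (14).

By (13) and (14), $\Phi+Z+y/2\le-1$. For large $m$ we therefore have $d\Phi+m(Z+y/2)\le0$ for every profile. For large $m$ we also have $2^{L+1}K\le q^d$, because $m^5(1-1/q)^d\to0$. These two inequalities give (8).

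*Step 2: irregular outcomes.* Suppose that $f_0$ blocks $v$, and that no region contains the first-stage pairs of
$$U=\{u\in f_0:z_u\le z_v+A+y\}.$$
Each set $\{c\}\times\Theta$ is a region, so the blocking occurs after stage 1. Thus all of $f_0$ was rejected in stage 1.

Let $o$ be a lowest vertex of $f_0$, so that $b_o^{f_0}\ge1$. By (7), $z_v\le z_o+\ln J$. Hence every vertex of $U$ has height at most $z_o+4\ell$.

For each $c\in\Gamma:=\{c_u^1:u\in U\}$, choose $v_c\in U$ with $c^1_{v_c}=c$ and $\theta_c:=t^1_{v_c}$ minimal. Choose an edge $f_c$ that blocks $v_c$ in stage 1. Since no region contains the pairs of $U$,
$$\sum_{c\in\Gamma}(1-\theta_c)>10\ell.$$
The children of $f_c$ received color $c$, so $f_0$ and the edges $f_c$ form a tree $T$ rooted at $o$.

Let $B$ be the following event: for each $c\in\Gamma$, every child $u$ of $f_c$ with $z_u\le z_{v_c}+\ell+1$ has $c_u^1=c$ and $t_u^1\le\theta_cx_u/x_{v_c}$. Its support consists of these children and $o$. It contains the given outcome, and $h(B)\le5\ell+1\le6\ell$.

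Each child $u$ of $f_c$ contributes a factor at most $e^{\theta_c-1}q^{-1}x_u/x_{v_c}$ to $\Pr(B)$. For a constrained child this follows from $\theta_c\le e^{\theta_c-1}$. For any other child the expression exceeds $1$. Hence
$$\Pr(B)e^{mh(B)}\le b(T,o)\,q^{-d(|T|-1)}e^{-10d\ell+6m\ell}\le b(T,o)\,q^{-d|T|},$$
where we used $6m\le9d$.

On a given $(T,o)$, such an event is specified by the choice of $f_0$ and the pairs $(c,\theta_c)$ on the other edges. So there are at most $(2qJ)^{|T|}$ of them. For large $m$ we have $2qJ\,q^{-d}\le(2m^5\lambda)^{-1}$, and then these events satisfy (5) with its right side halved.

Together with the events of Proposition 1, they satisfy (5). By Lemmas 2 and 3, some outcome avoids both families. That outcome is regular, and the procedure does not fail on it. ∎

For the construction we use the random covering argument of Erdős (1964), arranged along a decision tree.

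**Lemma 4.** *Fix $p\in(0,1)$. For large $m$ and $1\le j\le m$, there is a family $\mathscr F(p,j)$ of $O_p(m^2p^{-j})$ subsets of $[m^2]$, each of size $j$, such that every subset of $[m^2]$ of size at least $pm^2$ contains one of them.*

*Proof.* A random $j$-set lies in a given set of size at least $pm^2$ with probability at least $(p-1/m)^j$. Sample $\lceil m^2(p-1/m)^{-j}\rceil$ such $j$-sets independently. The required property fails with probability at most $2^{m^2}e^{-m^2}<1$. ∎

**Proposition 3.** *Let $\delta\in(0,1)$ and $\beta=q-\frac12\ell+\delta$. If $q$ is sufficiently large in terms of $\delta$, then $\Lambda(m,q)\le\beta^{m+o(m)}$ as $m\to\infty$.*

*Proof.* Put $k=\lfloor\sqrt q\rfloor$ and $p_0=(1-k/\beta)/q$. For $a\in[k]$, define $p_a$ by
$$p_a^{-(1-1/k)}\,p_0^{-a/k^2}=\beta.\tag{15}$$
Then
$$\ln(\beta p_a)=-\frac{\ln\beta-(a/k)\ln(1/p_0)}{k-1}=O(\ell/k).$$
Both $\ln\beta$ and $\ln(1/p_0)$ equal $\ell+o(1)$ as $q\to\infty$. Exponentiating and summing over $a$ gives $\sum_{a=1}^k\beta p_a=k-\ell/2+o(1)$. Thus for large $q$,
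$$\sum_{a=1}^kp_a+\frac{q-k}\beta<1.\tag{16}$$

*The hypergraph.* Fix such a $q$. Let $j=\lfloor m/k\rfloor$ and $G=|\mathscr F(p_0,j)|$. Take the complete $G$-ary tree of depth $k$, and give each node its own *block* of $m^2$ vertices. Index the branches leaving an internal node by a copy of $\mathscr F(p_0,j)$ in its block. The path to a leaf then determines $j$-sets $S_1,\dots,S_k$, where $S_a$ lies in the block at distance $a$ above the leaf.

There are two kinds of edges:

1. a copy of $\mathscr F(1/\beta,m)$ in every block;
2. for every leaf and every $a\in[k]$, the sets $S_a\cup S$, where $S$ ranges over a copy of $\mathscr F(p_a,m-j)$ in the block of that leaf.

*It is not $q$-colorable.* Suppose there is a proper $q$-coloring. By the edges of the first kind, each color has density less than $1/\beta$ in each block.

Descend from the root, selecting a new color at each step. Before any step, fewer than $k$ colors have been selected. So some unselected color has density at least $(1-k/\beta)/q=p_0$ in the current block. Select it, and follow a branch whose $j$-set has that color.

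At the leaf reached, $S_1,\dots,S_k$ are monochromatic in $k$ different colors. By the edges of the second kind, the color of $S_a$ has density less than $p_a$ in the block of the leaf. By (16), the densities of all $q$ colors in that block sum to less than $1$, a contradiction.

*Its eigenvalue.* Put $x_v=G^{a/m}$ on the blocks at distance $a$ above the leaves, for $0\le a\le k$. On edges of the first kind all weights equal $1$.

An edge $S_a\cup S$ has weight $G^{aj/m}$ at the vertices of $S$, and weight $G^{aj/m-a}$ at those of $S_a$. For a given $a$, a vertex of a leaf block lies in at most $|\mathscr F(p_a,m-j)|$ such edges. A vertex at distance $a$ lies in at most $G^a$ times that number. By Lemmas 1 and 4 and (15),
$$\lambda(\mathcal H)\le|\mathscr F(1/\beta,m)|+\sum_{a=1}^kG^{aj/m}\,|\mathscr F(p_a,m-j)|\le\beta^{m+o(m)}.\qquad∎$$

**Theorem 3.** *As $q\to\infty$,*
$$\liminf_{m\to\infty}\Lambda(m,q)^{1/(m-1)}\ \ge\ q-\tfrac12\ln q-O\big((\ln q\,\ln\ln q)^{2/3}\big),$$
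$$\limsup_{m\to\infty}\Lambda(m,q)^{1/(m-1)}\ \le\ q-\tfrac12\ln q+o(1).$$

*Proof.* The second inequality is Proposition 3. For the first, write the bound of Proposition 2 as $q+s(q)$, where $s(q)=\lceil\frac12\ell+C'(\ell\ln\ell)^{2/3}\rceil$ is nondecreasing for large $q$. Apply it to $q'=q-s(q)$. For large $m$, every hypergraph with $\mu\le q'-1$ can be colored with $q'+s(q')\le q$ colors. Hence $\Lambda(m,q)^{1/(m-1)}\ge q'-1$. ∎

The spectral and degree thresholds already differ exponentially for two colors.

**Example 2.** Let $\varphi=(1+\sqrt5)/2$, so that $1-1/\varphi=\varphi^{-2}$. Fix $k$, and build the tree above with $j=\lceil m/k\rceil$ and $p_0=\varphi^{-2}$. Place a copy of $\mathscr F(1/\varphi,m)$ in every block. For each leaf add one further edge, obtained from $S_1\cup\dots\cup S_k$ by deleting $kj-m<k$ vertices.

In a proper red–blue coloring, red has density greater than $\varphi^{-2}$ in every block. Following red $j$-sets leads to a red edge, so no such coloring exists.

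With the same $x$ as above, a vertex at distance $a$ lies in at most $G^a$ of the further edges, and each has weight $O_k(G^{(k+1)/2-a})$ there. Thus $\lambda(\mathcal H)\le\varphi^{(1+1/k)m+o(m)}$. Let $k\to\infty$, and use Theorem 1 with two clauses per edge for the lower bound. This gives
$$\sqrt2\le\liminf_{m\to\infty}\Lambda(m,2)^{1/(m-1)}\le\limsup_{m\to\infty}\Lambda(m,2)^{1/(m-1)}\le\varphi<2.$$

## 6 Conclusions

The largest $H$-eigenvalue controls the chromatic number of an $m$-uniform hypergraph through its $(m-1)$th root (Corollary 1). A diagonal dominance certificate for the $M$-tensor $\lambda\mathcal I-\mathcal A_{\mathcal H}$ also yields the coloring (Theorem 2). For large $m$, using the eigenvalue in place of the maximum degree costs $(\frac12+o(1))\ln\mu$ colors in the worst case (Theorem 3).

Three points remain open. The constants in Theorem 2 are large, so (1) is still the better bound when $\lambda$ is small. The two bounds in Theorem 1 differ by a factor of order $m$. Finally, we have not shown that $\Lambda(m,q)^{1/(m-1)}$ converges for fixed $q$, and we do not know its limiting value even for $q=2$.
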